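# Semiparametric Efficiency Bounds under Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X\beta_0+f^*(p,y)+\varepsilon$ be a demand system for $L\ge3$ goods, with Gaussian errors and with prices and income distributed on a box. Let $f^*$ be the demand of a smooth consumer with a negative definite Slutsky matrix. We compute efficiency bounds for continuous linear functionals of $(\beta_0,f^*)$ when $f^*$ is known to maximize utility but no uniform bound is placed on its derivatives. Although Slutsky symmetry is an equality restriction, the $L^2$ tangent cone of this model is the whole space. Utility maximization therefore gives regular estimators no gain beyond homogeneity and adding up. The reason is a sharp approximation theorem: a smooth perturbation of size $t$ that breaks symmetry to first order lies at $L^2$ distance of order exactly $t^{3/2}$ from the rational demand functions. If all goods are required to be normal, and are strictly normal at $f^*$, the tangent cone shrinks to the solutions of the linearized symmetry equations. Thus a monotonicity restriction that binds nowhere can lower the efficiency bound by an arbitrarily large factor. We also give ranges of Hölder smoothness in which the lower of the two bounds can and cannot be attained locally uniformly.

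## 1. Introduction

This paper asks how much precision an econometrician gains by assuming that a consumer maximizes utility.

Tripathi (1997, 2000) studied such questions in a partially linear model whose unknown function lies in a convex cone. He showed that the bound for regular estimators depends on the closed linear span of the tangent cone. Concavity then has no value, while homogeneity can have a great deal. He asked which other restrictions can identify the linear coefficient, and called for a theory covering all the usual restrictions of economics. His results suggest a rule for that theory: equalities help and inequalities do not.

Besides homogeneity and adding up, utility maximization requires the Slutsky matrix to be negative semidefinite and symmetric (Hurwicz and Uzawa 1971). With three or more goods, symmetry is a system of nonlinear differential equations, so the model is not convex. Linearizing these equations gives a subspace $\mathcal S$ of infinite codimension in $L^2$. The rule predicts an efficiency gain, computed by projecting onto $\mathcal S$.

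We show that the rule fails in both directions. The following results hold in a Gaussian partially linear system with $L\ge3$ goods, at every smooth consumer with a negative definite Slutsky matrix.

1. For every Lipschitz $h$, the function $f^*+th$ is within $O(t^{3/2})$ in $L^2$ of the demand of a smooth consumer. This order is exact for every $C^1$ function $h\notin\mathcal S$ (Theorem 3.1). The tangent cone is therefore all of $L^2$.

2. Without uniform bounds on derivatives, the efficiency bound is the same as under homogeneity and adding up alone. No test that is valid over all smooth consumers has nontrivial power against a Lipschitz violation of symmetry scaled by $o(n^{-1/3})$ (Theorem 4.1).

3. If demand is also required to be monotone in income, and is strictly so at the truth, the tangent cone is exactly $\mathcal S$ (Theorem 5.1). It is an inequality that makes the equality useful.

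4. Suppose the usual rank condition holds and the error covariance is unknown. Over shrinking $C^\gamma$ neighborhoods, the local minimax risk is the unrestricted bound if $\gamma<\max(5,L)/4$. It is the bound given by $\mathcal S$ if $\gamma>(L+4)/4$ (Theorem 6.1). We do not settle the range in between.

Partially linear demand models with Slutsky inequalities are used by Blundell, Horowitz and Parey (2012) and Fang and Seo (2021). Lewbel (1995) and Haag, Hoderlein and Pendakur (2009) test or impose symmetry under smoothness assumptions. Kono (2025) shows that with unobserved heterogeneity the symmetry of the average Slutsky matrix is untestable, and that bounds on income elasticities restore testable implications; see also Gunsilius and Sithole (2025). The obstacle in Kono's work is a failure of identification. Here there is one demand function and its Slutsky matrix can be identified. In the terms of Chen and Santos (2018), symmetry restricts the distribution of the data and yet adds no local overidentification. Because the tangent cone itself is everything, the one-sided gains that Rieder (2014) obtains from proper cones are absent as well.

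The closest work on the geometry is by Jerison and Jerison (1992), who relate Slutsky asymmetry to smooth revealed preference cycles and to the distance from a rational demand function. Aguiar and Serrano (2017) measure irrationality by norms of the Slutsky matrix. Our lower bound on distance builds on Shafer's (1977) connection between that matrix and the length of cycles.

Our upper bound is a construction at many scales, in the spirit of Alberti's (1991) Lusin theorem for gradients; see also Alberti, Massaccesi and Merlo (2025). That theorem concerns a single surface. We need an ordered family of surfaces that fills space and has controlled curvature. Letting surfaces touch and separating them afterwards is familiar from the branching foliations of Burago and Ivanov (2008). Theorem 6.1 combines oscillations of the kind introduced by Nash (1954) with the mixture and quadratic functional methods of Bickel and Ritov (1988), Ritov and Bickel (1990) and Robins et al. (2009).

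We treat i.i.d. data and concentrate on bounds. Estimators may depend on the point at which the bound is computed and on the law of the regressors. This strengthens the negative results. The positive results show that bounds are sharp and are not offered as practical procedures. Proofs are in the appendices.

## 2. The Partially Linear Demand System

There are $L=d+1$ goods, with $d\ge2$. One good is the numeraire. The other prices $p\in\mathbb R^d_{++}$ and income $y$ are measured in its units, and $z=(p,y)$. A demand function $f(z)\in\mathbb R^d$ lists the other quantities, and the demand for the numeraire is $y-p\cdot f(z)$. Homogeneity and adding up are thus built in. Throughout, $\nabla$ denotes the gradient in prices.

**Definition 2.1 (Smooth Consumer).** A smooth consumer is a $C^\infty$ expenditure function $e:\mathbb R^d_{++}\times\mathbb R\to\mathbb R_{++}$ such that

(i) each $e(p,\cdot)$ is an increasing diffeomorphism onto $\mathbb R_{++}$;

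(ii) $\nabla e>0$, $e-p\cdot\nabla e>0$, and $\nabla^2e$ is negative definite.

Its demand function is given by $f(p,e(p,u))=\nabla e(p,u)$. The set of these demand functions is $\mathcal F$. □

By standard duality, every $f\in\mathcal F$ maximizes a monotone quasiconcave utility function. Its Slutsky matrix, with entries $\partial f_i/\partial p_j+f_j\,\partial f_i/\partial y$, equals $\nabla^2e$.

We observe $n$ independent copies of $(X,Y,Z)$, where
$$Y=X\beta_0+f^*(Z)+\varepsilon .$$

**Assumption 2.1.** The following conditions are maintained throughout.

(i) $\varepsilon\sim N(0,\Sigma_0)$ is independent of $(X,Z)$, and $\Sigma_0$ is positive definite.

(ii) $X$ is a bounded $d\times k$ matrix.

(iii) $Z$ takes values in a compact box $\mathcal Z=\mathcal P\times[\underline y,\bar y]\subset\mathbb R^{d+1}_{++}$, on which its density is bounded and bounded away from zero.

(iv) $f^*\in\mathcal F$, with expenditure function $e^*$. □

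Write $L^r=L^r(\mathcal Z;\mathbb R^d)$. The parameter of interest is
$$\theta(\beta,f)=b\cdot\beta+\int_{\mathcal Z}w\cdot f\,dz,$$
where $b\in\mathbb R^k$ and $w\in L^2$ are given. Put $\theta_0=\theta(\beta_0,f^*)$. Examples are the components of $\beta$, weighted average demands, and average derivatives with smooth weights that vanish on the boundary.

**Definition 2.2 (Tangent Cone).** For a class $\mathcal G$ containing $f^*$, let
$$T(\mathcal G,f^*)=\Big\{h\in L^2:\ \inf_{f\in\mathcal G}\|f^*+th-f\|_2=o(t)\text{ as }t\downarrow0\Big\}.$$
This is a closed cone. □

**Definition 2.3 (Regular Estimator).** A local sequence in $\mathcal G$ consists of $\beta_n=\beta_0+a/\sqrt n$ and $f_n\in\mathcal G$ such that $\sqrt n(f_n-f^*)$ converges in $L^2$. Put $\theta_n=\theta(\beta_n,f_n)$. An estimator is regular in $\mathcal G$ if $\sqrt n(\hat\theta_n-\theta_n)$ has the same limit law under all local sequences in $\mathcal G$. □

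The information in a direction $(a,h)$, and the bound associated with a closed subspace $\mathcal T\subset L^2$, are
$$I(a,h)=E\big[(Xa+h(Z))'\Sigma_0^{-1}(Xa+h(Z))\big],$$
$$V(\mathcal T)=\sup\{\theta(a,h)^2:\ a\in\mathbb R^k,\ h\in\mathcal T,\ I(a,h)\le1\}\in[0,\infty].$$
So $V(L^2)$ is the bound when only homogeneity and adding up are imposed.

**Notation 2.1.** It is convenient to replace income by true utility. Give the point $z=(p,e^*(p,u))$ the coordinates $x=(p,u)$, and let $\Omega$ be the interior of $\mathcal Z$ in these coordinates. For a function $h(z)$ put
$$\omega_h(p,u)=\frac{h(p,e^*(p,u))}{e^*_u(p,u)}.$$
The map $h\mapsto\omega_h$ is an isomorphism from $L^r$ onto $L^r(\Omega;\mathbb R^d)$. We write $\partial_j$ for the derivative in $p_j$ at fixed $u$. □

Let $\sigma=\omega_{f-f^*}$. The Slutsky matrix of $f$ has entries $(\partial_j+\sigma_j\partial_u)(\partial_ie^*+e_u^*\sigma_i)$. Expanding shows that it is symmetric if and only if
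$$\partial_j\sigma_i-\partial_i\sigma_j=\sigma_i\,\partial_u\sigma_j-\sigma_j\,\partial_u\sigma_i\qquad\text{for all }i,j. \tag{2.1}$$
The right side is quadratic in $\sigma$. Dropping it gives the linearized restriction
$$\mathcal S=\{h\in L^2:\ \partial_j\omega_{h,i}=\partial_i\omega_{h,j}\text{ as distributions on }\Omega,\text{ for all }i,j\}.$$

## 3. The Tangent Cone under Utility Maximization

If linearization described the model correctly, then $f^*+th$ would be at distance of order $t$ from $\mathcal F$ whenever $h\notin\mathcal S$. Our main result gives the true order.

**Theorem 3.1 (Distance to Rationality).** Let $1<r<\infty$.

(i) For every Lipschitz $h:\mathcal Z\to\mathbb R^d$ there is $C$ such that, for all small $t>0$, some $f_t\in\mathcal F$ satisfies
$$\|f_t-f^*-th\|_r\le Ct^{1+1/r},\qquad \|f_t-f^*\|_\infty\le Ct .$$

(ii) For every $h\in C^1(\mathcal Z)$ that is not in $\mathcal S$ there is $c>0$ such that, for all small $t>0$,
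$$\inf_{f\in\mathcal F}\|f-f^*-th\|_r\ge ct^{1+1/r}.$$

*Proof.* See Appendix A. □

Lipschitz functions are dense in $L^2$ and the tangent cone is closed, so we obtain the following.

**Corollary 3.1.** $T(\mathcal F,f^*)=L^2$ at every $f^*\in\mathcal F$.

**Remark 3.1.** Here is an informal explanation of the exponent. The integral over $u$ of the right side of (2.1) is twice the signed area swept out by the curve $u\mapsto(\sigma_i,\sigma_j)$. An asymmetry of size $t$ can therefore be offset by about $1/t$ loops of radius $t$ in the Engel curve.

Area does not depend on the speed at which a loop is traversed, so each loop can be confined to a short range of incomes. Concavity of the expenditure function requires that range to have length of order $t^2$. The loops then cause an error of size $t$ on a set of measure $t$. □

**Remark 3.2.** Tripathi defines tangent vectors in the $C^2$ norm and then projects in $L^2$. For a convex class, the $L^2$ closure of that cone is the cone of Definition 2.2. For $\mathcal F$, every $C^2$ tangent vector lies in $\mathcal S$, so the two cones differ. The likelihood measures distances in $L^2$. □

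## 4. The Impossibility Theorem

**Theorem 4.1 (Impossibility Theorem).**

(i) If $\hat\theta_n$ is regular in $\mathcal F$, then $V(L^2)<\infty$ and the limit law has variance at least $V(L^2)$.

(ii) For every estimator, the supremum over local sequences in $\mathcal F$ of $\limsup_n nE(\hat\theta_n-\theta_n)^2$ is at least $V(L^2)$.

(iii) Suppose $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,v)$ at $(\beta_0,f^*)$, with $0<v<V(L^2)$. Then for all $M,\eta>0$ there is a local sequence in $\mathcal F$ along which
$$\limsup_n\Pr\{\sqrt n\,|\hat\theta_n-\theta_n|\le M\}\le\eta .$$

(iv) Suppose a sequence of tests has asymptotic size at most $\alpha$, uniformly over $f\in\mathcal F$. If $h$ is Lipschitz and $t_n=o(n^{-1/3})$, its asymptotic power against $f^*+t_nh$ is at most $\alpha$.

*Proof.* See Appendix B. □

Part (iii) applies to any asymptotically normal estimator that lowers its variance by imposing symmetry. Its usual confidence interval has coverage arbitrarily close to zero along contiguous sequences of consumers who satisfy symmetry exactly.

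## 5. Efficiency Bounds When Goods Are Normal

The consumers constructed in Theorem 3.1 have large income effects on small sets. A familiar monotonicity restriction excludes this. Let $\mathcal F_N$ consist of those $f\in\mathcal F$ for which every good is normal:
$$\partial f_j/\partial y\ge0\quad(1\le j\le d),\qquad 1-p\cdot\partial f/\partial y\ge0\qquad\text{on }\mathcal Z. \tag{5.1}$$

**Theorem 5.1.** Suppose $f^*$ satisfies all the inequalities (5.1) strictly. Then
$$T(\mathcal F_N,f^*)=\mathcal S .$$
If $V(\mathcal S)<\infty$, it is the smallest limiting variance of an estimator that is regular in $\mathcal F_N$.

*Proof.* See Appendix C. □

The inclusion $T(\mathcal F_N,f^*)\subset\mathcal S$ uses only a uniform bound on income effects. The next example shows how large the change in the bound can be.

**Example 5.1 (Identification without Information).** Take a Cobb–Douglas consumer, $e^*(p,u)=\exp(u)\prod_jp_j^{s_j}$, with $s_j>0$ and $\sum_js_j<1$. All goods are strictly normal, and $e_u^*=y$. Let $\theta=\beta$ be scalar, and let
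$$X=h_0(Z)+\rho\,\xi,\qquad h_0(p,y)=y\,(-p_2,p_1,0,\dots,0)'.$$
Here $\xi$ is bounded, centered and independent of $Z$, with $E\xi'\Sigma_0^{-1}\xi=1$.

Since $\omega_{h_0}=(-p_2,p_1,0,\dots,0)'$, we have $h_0\notin\mathcal S$. Thus $D=\inf_{h\in\mathcal S}I(0,h_0+h)$ is positive, and
$$V(L^2)=\frac1{\rho^2},\qquad V(\mathcal S)=\frac1{\rho^2+D}.$$
The ratio of the bounds tends to infinity as $\rho\to0$.

At $\rho=0$ the regressor is a function of $Z$, as in Tripathi's Example 5.1. Utility maximization still identifies $\beta_0$, because (2.1) shows that $f^*+th_0$ is symmetric only for $t=0$. Nevertheless no estimator is regular in $\mathcal F$. By Theorem 3.1, a change of $o(n^{-1/3})$ in $\beta_0$ can be concealed by a change of preferences. Once goods are required to be normal, the bound is the finite number $1/D$. □

## 6. Efficiency Bounds under Smoothness

Regularity concerns only perturbations of size $n^{-1/2}$. We now ask when the smaller bound can be attained uniformly over a neighborhood of smooth demand functions.

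Call $(\beta_n,f_n,\Sigma_n)$ a *$\gamma$-local sequence* if
$$\beta_n-\beta_0=O(n^{-1/2}),\qquad f_n\in\mathcal F,\qquad\|f_n-f^*\|_{C^\gamma(\mathcal Z)}\to0,\qquad\Sigma_n\to\Sigma_0 .$$
Here $C^\gamma$ is the Hölder space and $\Sigma_n$ is the error covariance. Define the local minimax risk
$$\mathcal R_\gamma=\inf_{(\hat\theta_n)}\ \sup_{\gamma\text{-local sequences}}\ \limsup_n\ nE(\hat\theta_n-\theta_n)^2 .$$

**Theorem 6.1.** Suppose $E[(X-E[X|Z])'(X-E[X|Z])]$ is nonsingular.

(i) If $0<\gamma<\max(5,L)/4$, then $\mathcal R_\gamma=V(L^2)$.

(ii) If $\gamma>(L+4)/4$, then $\mathcal R_\gamma=V(\mathcal S)$.

*Proof.* See Appendix D. □

Part (i) includes $\gamma=1$. So the absence of a uniform gain does not depend on large income effects. It persists when all price and income derivatives converge uniformly to the true ones. Under the hypothesis of Theorem 5.1, such sequences eventually lie in $\mathcal F_N$.

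For $\gamma=2$, the smoothness used by Tripathi, symmetry has its full value with three or fewer than four derivatives' worth of goods in the sense of part (ii), that is, when $L=3$. It has no value when $L\ge9$.

## 7. Conclusion

For a nonconvex restriction, linearizing the defining equations can give the wrong efficiency bound. In the demand system studied here, the Slutsky conditions by themselves add nothing to homogeneity and adding up. Symmetry lowers the bound for regular estimators once Engel curves are required to be monotone. It lowers the local minimax risk only under further smoothness. The exact smoothness threshold remains open, as does the optimal rate for testing symmetry, for which we have given only a lower bound.

## Appendix A. Proof of Theorem 3.1

We first show how to build consumers from families of indifference surfaces.

**Lemma A.1.** Let $\mathcal K\subset\mathbb R^d_{++}\times\mathbb R$ be compact. There is $\kappa>0$ with the following properties.

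(i) Let $G(p,\tau)$ be $C^\infty$, with each $G(p,\cdot)$ an increasing diffeomorphism of $\mathbb R$. Suppose $|\nabla G|,|\nabla^2G|\le\kappa$, and $\nabla G(p,\tau)=0$ whenever $(p,G(p,\tau))\notin\mathcal K$. Then some $f\in\mathcal F$ satisfies
$$\omega_{f-f^*}(p,G(p,\tau))=\nabla G(p,\tau).$$

(ii) Let $\psi\in C^\infty$ be supported in $\mathcal K$, with $|\psi_u|\le1/2$. If $\sigma=\nabla\psi/(1-\psi_u)$ is small enough in $C^1$, depending only on $\kappa$ and $d$, then $\sigma=\omega_{f-f^*}$ for some $f\in\mathcal F$.

*Proof.* For (i), put $e(p,\tau)=e^*(p,G(p,\tau))$. Then $\nabla e=\nabla e^*+e_u^*\nabla G$. The first two price derivatives of $e$ differ from those of $e^*$ at $(p,G)$ by $O(\kappa)$ on $\mathcal K$, and agree with them elsewhere. For small $\kappa$ the strict inequalities in Definition 2.1 are preserved.

For (ii), let $G(p,\cdot)$ be the inverse of $u\mapsto u-\psi(p,u)$. Then $\nabla G=\sigma(p,G)$ and $\partial_i\partial_jG=(\partial_j\sigma_i+\sigma_j\partial_u\sigma_i)(p,G)$. Apply (i). □

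### The construction

In this construction prices carry the norm $|\cdot|_\infty$ and slopes carry the dual norm $|\cdot|_1$. Write $Q(a,\ell)=\{p:|p-a|_\infty\le\ell\}$. The Lipschitz constant of a function on $\mathbb R^d$ is denoted by $\operatorname{Lip}$.

Extend $h$ to a compactly supported Lipschitz function on the open orthant, and extend $\omega=\omega_h$ by zero to $\mathbb R^{d+1}$. After rescaling $t$ we may assume
$$|\omega|_1\le1,\qquad|\omega(x)-\omega(x')|_1\le|x-x'|_\infty .$$
Fix $\ell_0\ge1$ with $\mathcal P\subset Q(0,\ell_0-1)$. Put $R=Mt$, where $M$ is a constant chosen below. Take $t$ so small that $R\le1$ and $t(1+d\ell_0)\le1$.

A *sweep* from $g_0$ to $g_1$ is a Lipschitz function $G:\mathbb R^d\times[0,1]\to\mathbb R$ that is nondecreasing in $\tau$ and has $G(\cdot,0)=g_0$ and $G(\cdot,1)=g_1$. Its graphs may touch but cannot cross.

Let $D_G(p,\tau)$ be the Lipschitz constant on $Q(p,R)$ of
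$$p'\mapsto G(p',\tau)-t\,\omega(p,G(p,\tau))\cdot p'.$$
Define the cost of $G$ at $p$ by
$$J_G(p)=\int_0^1D_G(p,\tau)^r\,\partial_\tau G(p,\tau)\,d\tau .$$
Costs add when sweeps are concatenated and the parameter is rescaled to $[0,1]$.

Since $r>1$, we can fix an integer $m\ge2$ with $3\cdot2^{d+1}m^{1-r}\le1$. Put
$$\Delta(\ell)=t\ell^2/m,\qquad C_0=4d(d+1)^r,\qquad\Gamma=2^{d+1}C_0 .$$

**Lemma A.2.** Let $0<\ell\le\ell_0$ and $a\in\mathbb R^d$. Let $\pi$ be an affine function such that
$$|t\omega(p,u)-\nabla\pi|_1\le t\ell\quad\text{whenever }p\in Q(a,\ell),\ \ \pi(p)\le u\le\pi(p)+\Delta(\ell). \tag{A.1}$$
Then there is a sweep $G$ from $\pi$ to $\pi+\Delta(\ell)$ such that
$$\operatorname{Lip}(G(\cdot,\tau)-\pi)\le dt\ell\ \text{ for all }\tau,\qquad J_G\le\Gamma R(t\ell)^{r+1}\ \text{ on }Q(a,\ell). \tag{A.2}$$

*Proof.* We use induction on the least integer $s\ge0$ with $\ell m^{-s}\le R$. Write $\Delta=\Delta(\ell)$.

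If $\ell\le R$, take $G=\pi+\tau\Delta$. By (A.1), its cost on $Q(a,\ell)$ is at most $(t\ell)^r\Delta\le R(t\ell)^{r+1}$.

Now assume the lemma at the scale $\ell'=\ell/m$. Note that $\Delta=t\ell\ell'$.

*Step 1: Divide the layer into cells.* List the points of the grid $a+\ell'\mathbb Z^d$ that lie in $Q(a,\ell)$ as $a_1,\dots,a_N$. With $\vartheta(v)=\prod_i(1-|v_i|)_+$, put
$$g_j(p)=\pi(p)+\Delta\sum_{i\le j}\vartheta\big((p-a_i)/\ell'\big),\qquad 0\le j\le N.$$
Each sum is a multilinear interpolant of zeros and ones. Hence
$$\pi=g_0\le\dots\le g_N\le\pi+\Delta,\qquad\operatorname{Lip}(g_j-\pi)\le d\Delta/\ell'=dt\ell .$$
Also $g_N=\pi+\Delta$ on $Q(a,\ell)$, and $g_j=g_{j-1}$ outside $Q(a_j,\ell')$. At any $p$, at most $2^d$ indices satisfy $g_{j-1}(p)<g_j(p)$.

*Step 2: Fill each cell using a better slope.* Let
$$\pi_j(p)=\pi(a_j)+t\,\omega(a_j,\pi(a_j))\cdot(p-a_j).$$
By (A.1), $\operatorname{Lip}(\pi_j-\pi)\le t\ell$. Therefore
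$$\pi_j-\Delta\le g_{j-1}\le g_j\le\pi_j+2\Delta\quad\text{on }Q(a_j,\ell'). \tag{A.3}$$
If $p\in Q(a_j,\ell')$ and $|u-\pi_j(p)|\le2\Delta$, then $|u-\pi(a_j)|\le t\ell'(1+2\ell)\le\ell'$. At such points $|t\omega(p,u)-\nabla\pi_j|_1\le t\ell'$.

The induction hypothesis thus applies to each of the $3m^2$ parallel layers of thickness $\Delta(\ell')=\Delta/m^2$ between $\pi_j-\Delta$ and $\pi_j+2\Delta$. Concatenating gives a sweep $G_j$ between these two functions, with
$$\operatorname{Lip}(G_j(\cdot,\tau)-\pi)\le dt\ell'+t\ell\le dt\ell,$$
$$J_{G_j}\le3m^{1-r}\,\Gamma R(t\ell)^{r+1}\quad\text{on }Q(a_j,\ell').$$
The first line uses $d,m\ge2$.

Put $H_j=\max\{g_{j-1},\min\{G_j,g_j\}\}$. By (A.3), and because $g_{j-1}=g_j$ outside $Q(a_j,\ell')$, this is a sweep from $g_{j-1}$ to $g_j$.

Let $G$ be the concatenation of $H_1,\dots,H_N$ and the linear interpolation from $g_N$ to $\pi+\Delta$. The last piece costs nothing on $Q(a,\ell)$. Maxima, minima and convex combinations preserve a Lipschitz bound, so the first part of (A.2) holds.

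*Step 3: Bound the cost.* Fix $p\in Q(a,\ell)$ and $j$ with $g_{j-1}(p)<g_j(p)$. Then $p\in Q(a_j,\ell')$.

Suppose $G_j(p,\tau)$ lies between $g_{j-1}(p)$ and $g_j(p)$, at distance more than $2dt\ell R$ from both. Then $H_j(\cdot,\tau)=G_j(\cdot,\tau)$ on $Q(p,R)$. These values of $\tau$ contribute at most $J_{G_j}(p)$ to $J_{H_j}(p)$.

For every other $\tau$, the value $H_j(p,\tau)$ is within $2dt\ell R$ of one of the two endpoints. These values of $\tau$ have total mass at most $4dt\ell R$ under $\partial_\tau H_j(p,\tau)\,d\tau$. By (A.1) and the Lipschitz bound, $D_{H_j}(p,\tau)\le(d+1)t\ell$ for all $\tau$.

Summing over at most $2^d$ indices gives
$$J_G(p)\le2^d\big(3m^{1-r}\Gamma+C_0\big)R(t\ell)^{r+1}\le\Gamma R(t\ell)^{r+1}.\qquad\square$$

*Proof of Theorem 3.1(i).* Choose $U_0$ with $\overline\Omega\subset\mathcal P\times(-U_0,U_0)$. For small $t$, choose a multiple $U$ of $\Delta(\ell_0)$ in $[U_0,U_0+1]$.

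Condition (A.1) holds for $a=0$, $\ell=\ell_0$ and every constant $\pi$. Concatenating $O(1/t)$ layers gives a sweep $G$ from $-U$ to $U$ with
$$\operatorname{Lip}G(\cdot,\tau)\le d\ell_0t,\qquad J_G\le CRt^r\ \text{ on }Q(0,\ell_0).$$

*Smoothing in prices.* Let $\varrho$ be a fixed smooth probability density, rescaled to have support in $Q(0,R/2)$. Put $\tilde G(\cdot,\tau)=\varrho*G(\cdot,\tau)$. This is again a sweep from $-U$ to $U$. It satisfies $|\nabla\tilde G|\le Ct$ and $|\nabla^2\tilde G|\le C/M$, with $C$ independent of $M$.

Let $p'\in Q(p,R/2)$. The gradient $\nabla\tilde G(p,\tau)$ is an average of gradients of $G(\cdot,\tau)$ over a subset of $Q(p',R)$. Also $|G(p',\tau)-\tilde G(p,\tau)|\le d\ell_0tR\le R$. Hence
$$|\nabla\tilde G(p,\tau)-t\omega(p,\tilde G(p,\tau))|_1\le D_G(p',\tau)+tR .$$
Since $\partial_\tau\tilde G(p,\tau)=\int\varrho(p-p')\,\partial_\tau G(p',\tau)\,dp'$, we obtain for $p\in\mathcal P$
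$$\int_0^1|\nabla\tilde G-t\omega(p,\tilde G)|_1^r\,\partial_\tau\tilde G\,d\tau
\le2^r\Big(\sup_{Q(0,\ell_0)}J_G+2U(tR)^r\Big)\le C_Mt^{r+1}. \tag{A.4}$$

*Separating the surfaces.* Extend $\tilde G$ by $-U$ for $\tau<0$ and by $U$ for $\tau>1$. Mollify in $\tau$ at a scale $\eta<1$, and add $\eta\tau$. The result $G_\eta$ is smooth, and each $G_\eta(p,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. The bounds on price derivatives are unchanged, and $G_\eta$ does not depend on $p$ when $\tau\notin[-1,2]$.

Fix $t$ and let $\eta\to0$. On $\mathcal P\times[-1,2]$, both $G_\eta$ and $\nabla G_\eta$ converge uniformly, and $\partial_\tau G_\eta$ converges in $L^1$. So for small $\eta$, (A.4) gives
$$\int_{\mathcal P}\int_{-1}^2|\nabla G_\eta-t\omega(p,G_\eta)|_1^r\,\partial_\tau G_\eta\,d\tau\,dp\le C_M't^{r+1}. \tag{A.5}$$

*Recovering a consumer.* Take a fixed $\chi\in C_c^\infty(\mathbb R^d_{++})$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal P$. Put
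$$\hat G(p,\tau)=\chi(p)G_\eta(p,\tau)+(1-\chi(p))G_\eta(0,\tau).$$
Then $|\nabla\hat G|\le Ct$ and $|\nabla^2\hat G|\le C/M+Ct$. Choose $M$ large and then $t$ small. Lemma A.1(i) applies with $\mathcal K=\operatorname{supp}\chi\times[-U_0-3,U_0+3]$.

It gives $f_t\in\mathcal F$ with $\|f_t-f^*\|_\infty\le Ct$. The substitution $u=G_\eta(p,\tau)$ in (A.5) yields
$$\int_\Omega|\omega_{f_t-f^*}-t\omega|_1^r\,dx\le C_M't^{r+1}.\qquad\square$$

### The lower bound

*Proof of Theorem 3.1(ii).* Let $\omega=\omega_h$. Since $h\notin\mathcal S$, Stokes' theorem gives a level $u_0$ and a circle $\lambda:[0,1]\to\mathbb R^d$, with $(\lambda(s),u_0)\in\Omega$, such that
$$\int_0^1\omega(\lambda(s),u_0)\cdot\dot\lambda(s)\,ds=-3c_0<0 .$$
Define $\mu(0)=0$ and $\dot\mu=\omega(\lambda,u_0)\cdot\dot\lambda+3c_0$. Then $\mu(1)=0$.

For $\xi$ in a ball $B\subset\mathbb R^{d+1}$ centered at zero, consider the closed chain
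$$x_i=(p_i,u_i)=\xi+\big(\lambda(i/N),\ u_0+t\mu(i/N)\big),\qquad0\le i\le N.$$
Fix $B$ sufficiently small. For small $t$ and large $N$, uniform continuity shows that all $x_i$ lie in $\Omega$ and that
$$u_{i+1}-u_i-t\omega(x_i)\cdot(p_{i+1}-p_i)\ge2c_0t/N .$$

Let $f\in\mathcal F$ and $\sigma=\omega_{f-f^*}$. Using Euclidean norms, put
$$A=\{x\in\Omega:\ |\sigma(x)-t\omega(x)|\ge c_0t/\max|\dot\lambda|\}.$$
Write $y_i=e^*(x_i)$ and $z_i=(p_i,y_i)$. If $x_i\notin A$, a Taylor expansion of $e^*$ gives
$$\begin{aligned}
y_{i+1}-y_i-f(z_i)\cdot(p_{i+1}-p_i)
&=e^*_u(x_i)\big[u_{i+1}-u_i-\sigma(x_i)\cdot(p_{i+1}-p_i)\big]+O(N^{-2})\\
&\ge c_1t/N-C_1/N^2 .
\end{aligned}$$
The positive constants $c_1,C_1$ do not depend on $f$, $\xi$ or $t$. Take $N=\lceil2C_1/(c_1t)\rceil$, so that the last expression is positive.

The bundle bought at $z_i$ then costs less than $y_{i+1}$ at the prices $p_{i+1}$. So the consumer with demand $f$ is strictly better off at $z_{i+1}$ than at $z_i$. As $z_N=z_0$, this cannot hold for every $i$.

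Thus for every $\xi\in B$ some $x_i$ lies in $A$. In other words, $N$ translates of $A$ cover $B$. Hence $|A|\ge|B|/N\ge c_2t$, and $\int_\Omega|\sigma-t\omega|^r\ge c_3t^{r+1}$. □

## Appendix B. Proof of Theorem 4.1

We prove (i)–(iii) for any class $\mathcal G$ whose tangent cone contains a nonzero closed subspace $\mathcal T$, with $V(\mathcal T)$ in place of $V(L^2)$. Corollary 3.1 then gives the stated results. We may assume $V(\mathcal T)>0$.

Let $0<v<V(\mathcal T)$. The directions $(a,h)\in\mathbb R^k\times\mathcal T$ with $\theta(a,h)^2>vI(a,h)>0$ form a nonempty relatively open set. Choose one and scale it so that
$$\theta(a,h)=1,\qquad0<I:=I(a,h)<1/v. \tag{B.1}$$
Let $Q_{n,\lambda}$ be the law of the sample at $(\beta_0+\lambda a/\sqrt n,\ f^*+\lambda h/\sqrt n,\ \Sigma_0)$. These are the local laws of a Gaussian linear model with information $I$.

Since $\lambda h$ is a tangent vector, there are $f_n\in\mathcal G$ with $\|f_n-f^*-\lambda h/\sqrt n\|_2=o(n^{-1/2})$. The Kullback–Leibler divergence from $Q_{n,\lambda}$ of the corresponding sample law tends to zero, and so does the total variation distance. Also $\sqrt n(\theta_n-\theta_0)\to\lambda$.

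(i) An estimator that is regular in $\mathcal G$ is therefore regular in the linear model. By the convolution theorem (van der Vaart 1998, Theorem 8.8), its limit law has $N(0,1/I)$ as a convolution factor. Let $v\uparrow V(\mathcal T)$. If $V(\mathcal T)$ were infinite, the limit law would give probability zero to every bounded interval, which is impossible.

(ii) Let $W\sim N(0,1/I)$. For every $M>0$, the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) gives
$$\sup_\lambda\limsup_nE_{Q_{n,\lambda}}\min\{(\sqrt n(\hat\theta_n-\theta_0)-\lambda)^2,M\}\ge E\min\{W^2,M\}. \tag{B.2}$$
The loss is bounded and Lipschitz, so the inequality transfers to the local sequences above. Let $M\to\infty$ and $v\uparrow V(\mathcal T)$.

(iii) Use (B.1) with the given $v$. Under $Q_{n,0}$, the event $\{\sqrt n(\hat\theta_n-\theta_0)\ge\lambda-M-1\}$ has limiting probability $\Phi(-(\lambda-M-1)/\sqrt v)$. By the Neyman–Pearson lemma, the upper limit of its probability under $Q_{n,\lambda}$ is at most
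$$\Phi\big(\lambda\sqrt I-(\lambda-M-1)/\sqrt v\big).$$
This tends to zero as $\lambda\to\infty$, because $I<1/v$. For large $n$ the event contains $\{\sqrt n|\hat\theta_n-\theta_n|\le M\}$.

(iv) Apply Theorem 3.1(i) with $r=2$ to $\pm h$. There are $f_n\in\mathcal F$ whose sample laws have divergence $O(n|t_n|^3)=o(1)$ from those of $f^*+t_nh$. The two rejection probabilities therefore differ by $o(1)$. □

## Appendix C. Proof of Theorem 5.1

*Every tangent vector lies in $\mathcal S$.* Suppose $f_t\in\mathcal F_N$ and $(f_t-f^*)/t\to h$ in $L^2$ along a sequence $t\downarrow0$. Put $\sigma^t=\omega_{f_t-f^*}$.

By (5.1), $0\le\partial f_{t,j}/\partial y\le1/p_j$. Hence
$$\partial_u\sigma^t=\partial(f_t-f^*)/\partial y-\sigma^te^*_{uu}/e^*_u$$
is bounded in $L^2(\Omega)$. Since $\sigma^t\to0$, it follows that $\partial_u\sigma^t\to0$ weakly in $L^2(\Omega)$.

Divide (2.1) by $t$. Each term on the right is the product of a strongly convergent factor $\sigma_i^t/t$ and a factor that converges weakly to zero. The right side therefore tends to zero as a distribution, and $h\in\mathcal S$.

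*Every element of $\mathcal S$ is a tangent vector.* Let $\mathcal S_0$ consist of those $h$ with $\omega_h=\nabla\psi$ for some $\psi\in C_c^\infty(\mathbb R^d_{++}\times\mathbb R)$. Lemma A.1(ii), applied to $t\psi$, gives $f_t\in\mathcal F$ with
$$f_t=f^*+th+O(t^2)\quad\text{in every }C^\gamma(\mathcal Z). \tag{C.1}$$
Since (5.1) is strict at $f^*$, we have $f_t\in\mathcal F_N$ for small $t$. It remains to show that $\mathcal S_0$ is dense in $\mathcal S$.

Consider the slices $\Omega_u=\{p\in\operatorname{int}\mathcal P:\ \underline y<e^*(p,u)<\bar y\}$. Exclude the finitely many $u$ for which $e^*(\cdot,u)$ equals $\underline y$ or $\bar y$ at a vertex of $\mathcal P$. Because every component of $\nabla e^*$ is positive, the active constraints at each boundary point have independent gradients. So $\Omega_u$ has a Lipschitz boundary.

Next identify $\operatorname{int}\mathcal P$ with $\mathbb R^d$ by an increasing homeomorphism in each coordinate. Along every line parallel to $(1,\dots,1)$, the function $e^*(\cdot,u)$ increases strictly between the same two limits. So a nonempty $\Omega_u$ is homeomorphic to the product of $\mathbb R^{d-1}$ and an interval, and is simply connected.

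On a bounded, simply connected Lipschitz domain, every curl-free $L^2$ field is the gradient of an $H^1$ function (Ciarlet 2013, Section 6.17). On such a domain, restrictions of smooth functions are dense in $H^1$.

Now let $h\in\mathcal S$, and let $\zeta\in L^2(\Omega;\mathbb R^d)$ be orthogonal to every $\nabla\psi$. Use test functions that are products of a function of $u$ and a function of $p$ from a countable dense family. For almost every $u$, this shows that $\omega_h(\cdot,u)$ is curl-free on $\Omega_u$, and that $\zeta(\cdot,u)$ is orthogonal there to all smooth gradients. Hence $\int_{\Omega_u}\zeta\cdot\omega_h\,dp=0$ for almost every $u$. So $\zeta$ is orthogonal to $\omega_h$, which proves density.

*The variance bound.* The lower bound follows from Appendix B with $\mathcal T=\mathcal S$.

Whenever $V(\mathcal T)<\infty$, the Riesz theorem gives a square integrable $\varphi(X,Z)\in\mathbb R^d$ with
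$$E[\varphi'(Xa+h(Z))]=\theta(a,h)\ \text{ on }\mathbb R^k\times\mathcal T,\qquad E[\varphi'\Sigma_0\varphi]=V(\mathcal T). \tag{C.2}$$
Define
$$\tilde\theta_n=\theta_0+\frac1n\sum_{l=1}^n\varphi(X_l,Z_l)'\big(Y_l-X_l\beta_0-f^*(Z_l)\big). \tag{C.3}$$
Take $\mathcal T=\mathcal S$. By the first part of the proof, every local sequence in $\mathcal F_N$ has its limiting direction $h$ in $\mathcal S$. The law of large numbers, the central limit theorem and (C.2) then give $\sqrt n(\tilde\theta_n-\theta_n)\Rightarrow N(0,V(\mathcal S))$. □

## Appendix D. Proof of Theorem 6.1

Under the rank condition, $I(a,h)^{1/2}$ is equivalent to the norm of $\mathbb R^k\times L^2$. In particular $V(L^2)<\infty$. With $\mathcal T=L^2$, the estimator (C.3) is unbiased, and $n$ times its variance tends to $V(L^2)$ along every $\gamma$-local sequence.

In the other direction, use (B.1) and (B.2) with $h\in\mathcal S_0$ and the paths (C.1). Together these arguments give
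$$V(\mathcal S)\le\mathcal R_\gamma\le V(L^2)\qquad\text{for all }\gamma>0 .$$

### Part (i)

Since $\mathcal R_\gamma$ is nonincreasing in $\gamma$, we may assume $\gamma>1$. Take $\mathcal T=L^2$, and choose $(a,h)$ in (B.1) with $h$ smooth and compactly supported in the orthant. Fix $\lambda$, and put $t=n^{-1/2}$ and $\omega=\omega_{\lambda h}$. We construct random consumers whose mixture imitates $Q_{n,\lambda}$.

*Step 1: Scales.* Choose $\delta_u=n^{-\nu}$ and $\delta_p$ as follows.

- If $\gamma<5/4$, take $1/3<\nu<1/(4\gamma-2)$ and $\delta_p=1$.
- Otherwise $\gamma<(d+1)/4$. Take $1/(d+1)<\nu<1/(4\gamma)$ and $\delta_p=\delta_u$.

Put $\alpha^2=t\delta_u/\delta_p$ and $\upsilon=\delta_u\delta_p^d$. In both cases
$$\alpha^2\le t,\qquad t/\alpha\to0,\qquad\alpha\delta_u^{-\gamma}\to0,\qquad n^2\alpha^4\upsilon\to0. \tag{D.1}$$

*Step 2: A random field.* Take a unit-rate Poisson process in $\mathbb R^{d+1}$, and delete every point that has another within distance 2. At each remaining point place a copy of a fixed smooth radial bump of radius 1, with an independent random sign. Call the sum $W$.

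The field $W$ is centered, stationary and isotropic. It and each of its derivatives are bounded by constants. Its restrictions to sets at mutual distance greater than 6 are independent.

Writing $DW$ for the full gradient, stationarity gives $E[W\,DW]=0$. By isotropy we can normalize so that $E[DW\,DW']=\mathrm{Id}$.

*Step 3: Random consumers.* Let $W_{j\pm}$, $1\le j\le d$, be independent copies of $W$. For a large constant $B$, choose $A_{j\pm}\in C_c^\infty(\mathbb R^d_{++}\times\mathbb R)$ with
$$A_{j\pm}^2=\tfrac12\big(B(e_u^*)^{-2}\pm\omega_j\big)\quad\text{on }\overline\Omega .$$
With $\mathbf e_j$ the $j$th unit vector, put
$$\psi(p,u)=\sqrt{t\delta_u\delta_p}\,\sum_{j,\pm}A_{j\pm}(p,u)\,W_{j\pm}\Big(\frac p{\delta_p}\pm\frac u{\delta_u}\mathbf e_j,\ \frac u{\delta_u}\Big).$$
Then $|\nabla\psi|\le C\alpha$ and $|\psi_u|\le Ct/\alpha$. Each further derivative multiplies these bounds by at most $C/\delta_u$.

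So $\sigma=\nabla\psi/(1-\psi_u)$ has derivatives of order $l$ bounded by $C_l\alpha\delta_u^{-l}$. By interpolation, $\|\sigma\|_{C^\gamma}\le C\alpha\delta_u^{-\gamma}$. For large $n$, Lemma A.1(ii) gives a random $f_n\in\mathcal F$ with $\omega_{f_n-f^*}=\sigma$. Moreover $\|f_n-f^*\|_{C^\gamma}\to0$ uniformly over realizations.

On $\Omega$, the moments in Step 2 give $E\nabla\psi=0$ and
$$E[\psi_u\nabla\psi]=t\omega+O(t\delta_u\delta_p),\qquad
(e_u^*)^2E[\nabla\psi\nabla\psi']=S+O(t\delta_u\delta_p),$$
where $S=\alpha^2dB\,\mathrm{Id}$. Also $\sigma=\nabla\psi+\psi_u\nabla\psi+O(t^2/\alpha)$.

Therefore $\mu=f_n-f^*-t\lambda h$ satisfies, uniformly on $\mathcal Z$,
$$|\mu|\le C\alpha,\qquad E\mu=o(t),\qquad E\mu\mu'=S+o(t). \tag{D.2}$$

*Step 4: The mixture.* Let $\bar P_n$ be the sample law at $(\beta_0+t\lambda a,\ f_n,\ \Sigma_0-S)$, averaged over $f_n$. We show that its chi-square divergence from $Q_{n,\lambda}$ tends to zero.

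Multiply $\mu$ by $\Sigma_0^{-1/2}$ and transform $S$ accordingly. This preserves (D.2) and reduces the calculation to $\Sigma_0=\mathrm{Id}$.

Let $K(\mu,\tilde\mu)$ be the integral of the product of the $N(\mu,\mathrm{Id}-S)$ and $N(\tilde\mu,\mathrm{Id}-S)$ densities, divided by the standard normal density. In an eigenbasis of $S$, with eigenvalues $s_i$,
$$\begin{aligned}
K(\mu,\tilde\mu)&=\prod_i(1-s_i^2)^{-1/2}\exp\frac{2\mu_i\tilde\mu_i-s_i(\mu_i^2+\tilde\mu_i^2)}{2(1-s_i^2)}\\
&=1+\mu\cdot\tilde\mu+\tfrac12\operatorname{tr}[(\mu\mu'-S)(\tilde\mu\tilde\mu'-S)]+O(\alpha^6).
\end{aligned}$$
Let $\tilde\mu$ be an independent copy of the field $\mu$, and put $H=\int\{K(\mu(z),\tilde\mu(z))-1\}\,dP_Z(z)$. Then
$$1+\chi^2(\bar P_n,Q_{n,\lambda})=E(1+H)^n\le Ee^{nH}.$$
By (D.1) and (D.2), $EH=o(1/n)$.

Partition the $(p,u)$ space into boxes with price sides $\delta_p$ and utility side $\delta_u$. This writes $H-EH$ as a sum of $O(1/\upsilon)$ centered variables, each bounded by $C\alpha^2\upsilon$. By Step 2, they split into a bounded number of families of independent variables. Hölder's inequality and Hoeffding's lemma give
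$$Ee^{n(H-EH)}\le\exp(Cn^2\alpha^4\upsilon)\to1 .$$
Thus $\bar P_n$ and $Q_{n,\lambda}$ merge in total variation.

*Step 5: The risk.* The same partition and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\int w\cdot\mu\,dz\le C\alpha^2\upsilon\|w\|_2^2=o(1/n).$$
The mean of this integral is $o(t)$. Hence $\sqrt n(\theta_n-\theta_0)\to\lambda$ in probability under the random choice of $f_n$.

For the bounded loss in (B.2), the average risk over $f_n$ therefore differs by $o(1)$ from the risk under $Q_{n,\lambda}$. For each $n$, select a realization whose risk is at least the average. These selections form a $\gamma$-local sequence. Apply (B.2), then let $M\to\infty$ and $v\uparrow V(L^2)$. □

### Part (ii)

For an antisymmetric matrix $\phi$ of functions in $C_c^\infty(\Omega)$, put
$$\Lambda_\phi(h)=\sum_{i,j}\int_\Omega\partial_j\phi_{ij}\,\omega_{h,i}\,dx .$$
These functionals form a linear space whose common kernel is $\mathcal S$. They are therefore dense among the continuous linear functionals that vanish on $\mathcal S$.

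Take $\varphi$ from (C.2) with $\mathcal T=\mathcal S$. The functional $h\mapsto E[\varphi'h(Z)]-\theta(0,h)$ vanishes on $\mathcal S$, so it can be approximated by some $\Lambda_\phi$.

Given $\eta>0$, equivalence of norms and the Riesz theorem now provide $\phi$ and $\varphi_1$ such that
$$E[\varphi_1'(Xa+h(Z))]=\theta(a,h)+\Lambda_\phi(h)\ \text{ on }\mathbb R^k\times L^2,\qquad E[\varphi_1'\Sigma_0\varphi_1]\le V(\mathcal S)+\eta .$$
Use $\varphi_1$ in (C.3). Along a $\gamma$-local sequence, $n$ times the variance of this estimator has limit at most $V(\mathcal S)+\eta$. With $\sigma=\omega_{f_n-f^*}$, integration by parts and (2.1) show that its bias is
$$B_n=\Lambda_\phi(f_n-f^*)=\sum_{i,j}\int\phi_{ij}\,\sigma_j\,\partial_u\sigma_i\,dx .$$
It suffices to estimate $B_n$ with mean squared error $o(1/n)$.

Choose $(d+5)/4<\gamma'<\gamma$. Take a bandwidth $\rho=n^{-\nu}$ with $1/(4\gamma'-2)<\nu<1/(d+3)$. Let $\mathsf k_\rho$ be the rescaling to bandwidth $\rho$ of a smooth, compactly supported kernel on $\mathbb R^{d+1}$ of order greater than $2\gamma'$.

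Let $x_l$ be the $(p,u)$ coordinates of $Z_l$, and let $q$ be their density. Put
$$U_l=\frac{Y_l-X_l\beta_0-f^*(Z_l)}{e_u^*(x_l)\,q(x_l)},$$
$$\hat B_n=\frac1{n(n-1)}\sum_{l\ne l'}\sum_{i,j}\phi_{ij}(x_l)\,U_{l,j}\,U_{l',i}\,\partial_u\mathsf k_\rho(x_l-x_{l'}).$$
We have $q(x)E[U_l\mid x_l=x]=\sigma(x)+\zeta_n(x)$, where $\|\zeta_n\|_\infty=O(n^{-1/2})$. Thus
$$E\hat B_n=\sum_{i,j}\int\phi_{ij}\,(\sigma+\zeta_n)_j\ \partial_u\mathsf k_\rho*(\sigma+\zeta_n)_i\,dx .$$
In the cross terms, move the derivative onto $\sigma$ or $\phi\sigma$. The terms involving $\zeta_n$ then total
$$O\big(n^{-1/2}\|\sigma\|_{C^1}+n^{-1}\rho^{-1}\big)=o(n^{-1/2}).$$

After multiplication by a cutoff equal to one near the support of $\phi$, the field $\sigma$ is bounded in the Sobolev space $H^{\gamma'}$. The Fourier transform of the kernel satisfies $|1-\hat{\mathsf k}_\rho(\xi)|\le C|\rho\xi|^{2\gamma'-1}$. By Plancherel's theorem, the remaining term differs from $B_n$ by $O(\rho^{2\gamma'-1})=o(n^{-1/2})$.

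Finally, the Hoeffding decomposition gives
$$\operatorname{Var}\hat B_n\le\frac Cn\big(\|\sigma\|_{C^1}+n^{-1/2}\rho^{-1}\big)^2+\frac C{n^2\rho^{d+3}}=o(1/n).$$
The estimator $\tilde\theta_n-\hat B_n$ therefore shows that $\mathcal R_\gamma\le V(\mathcal S)+\eta$. Let $\eta\downarrow0$. □
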